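\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{{\sc The cost of imitating clique--separator graph laws by mixtures from the clique exponential family}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The clique--separator laws on decomposable graphs have only about twice as many parameters as the clique exponential family. We show that, on $n$ vertices, approximating one of them to fixed accuracy in total variation by a mixture from the smaller family, or its closure, takes $n^{(1+o(1))n}$ components in the worst case, and that this many always suffice. For connected graphs with bounded cliques and fixed positive potentials depending only on size, the number is $1$, $e^{\Theta(n)}$ or $n^{\Theta(n)}$. The last case occurs exactly when, at some size possible for both, the clique potential is smaller than the separator potential.

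\medskip
\noindent{\small {\em Some key words:} decomposable graph, exponential family, hierarchical prior, hub model, mixture, structural Markov property}
\end{abstract}

\section{Introduction}

Two families of priors on decomposable graphs have been characterised by conditional independence. Among laws with full support, Byrne and Dawid (2015) identified the structurally Markov laws with the clique exponential family, in which a set of vertices carries the same potential whether it is a clique or a separator. Green and Thomas (2018) weakened the Markov property, and obtained the clique--separator laws of Bornn and Caron (2011), in which the two potentials are unrelated.

How much is gained by the weakening? The only quantitative comparison we know is the count of dimensions by Green and Thomas: on $n$ vertices these are $2^n-n-1$ and $2^{n+1}-2n-3$. But graph priors are often specified hierarchically, so a natural competitor to a clique--separator law is a mixture of clique exponential laws. Counting parameters does not exclude the possibility that two components always suffice. At the other extreme, using one component for each graph takes at least $2^{\lfloor n^2/4\rfloor}$.

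The general problem of representing one exponential family by mixtures from another was posed by Mont\'ufar (2013), who treated exact representation for independence and interaction models by comparing their support sets. Approximation of Gibbs measures by mixtures of product measures has been studied by Eldan (2018) and Austin (2019). None of these works treats laws on decomposable graphs.

In this note we show that the worst-case number of components is $n^{(1+o(1))n}$, for any fixed error below 1. We then show that superexponential cost is not confined to extreme parameter values. For connected graphs with bounded cliques and fixed size-dependent potentials, rewarding cliques relative to separators costs only exponentially many components, whereas penalising them, however slightly and at a single size, costs $n^{\Theta(n)}$. The reason is that a penalty makes vertices spread over the available cliques more evenly than a mixed Poisson law permits. In the last section we allow structurally Markov components with arbitrary support, for which we prove an exponential lower bound.

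\section{Mixtures of clique exponential laws}

\subsection{Notation and terminology}

Graph terminology is that of Lauritzen (1996). Let $\fU$ be the set of decomposable, equivalently chordal, graphs on $V=\{1,\ldots,n\}$. Cliques are maximal complete sets. For $\cG\in\fU$, write $\cC$ for its set of cliques and $\cS$ for the multiset of separators in a junction tree, empty separators included. The subgraph induced on $A$ is $\cG_A$. Put $c_A(\cG)=1$ if $A$ is complete and $c_A(\cG)=0$ otherwise, so that $c_\emptyset=1$. We identify a law with its density, and distance between laws always means total variation, $\frac12\|\pi-\mu\|_1$. We take $0^0=1$.

\subsection{Definitions}

A \emph{clique--separator law} has the form
\begin{equation}\label{eq:csf}
\pi(\cG)\propto \prod_{C\in\cC}\phi_C\Big/\prod_{S\in\cS}\psi_S .
\end{equation}
By Theorem 1 of Green and Thomas (2018), those with positive finite potentials are exactly the weakly structurally Markov laws with support $\fU$.

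The \emph{clique exponential family} is the case $\phi=\psi\in(0,\infty)$. It can equally be written
\begin{equation}\label{eq:ce}
\mu(\cG)=\exp\Big\{\sum_{A\subseteq V}\theta_Ac_A(\cG)\Big\}
\end{equation}
(Byrne and Dawid, 2015, \S3.4). To see this, write $\log\psi_B=\sum_{A\subseteq B}\theta_A$, note that a complete set lies in one more clique than separators, and absorb the normalising constant into $\theta_\emptyset$. We denote the closure of this family by $\cE$.

\begin{definition} (Mixture number)
For $0<\eps<1$, $m_\eps(\pi)$ is the least $N$ such that some mixture of $N$ laws from $\cE$ is within distance $\eps$ of $\pi$.
\end{definition}

It is convenient to work without normalisation. Let $\cK$ be the closure in $[0,\infty)^{\fU}$ of the functions (\ref{eq:ce}), with all $\theta_A$ free. Its elements are the non-negative multiples of laws in $\cE$, and it is closed under products. If $u\geq0$ is a linear combination of the $c_A$, then $\cK$ contains the indicator of $\{u=0\}$, which is the limit of $e^{-\lambda u}$ as $\lambda\to\infty$.

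Putting $\rho_C=\phi_C/\psi_C$ shows that every clique--separator law with full support has the form
\begin{equation}\label{eq:rho}
\pi(\cG)=\mu_0(\cG)\prod_{C\in\cC}\rho_C,\qquad \mu_0\in\cK,\quad 0<\rho_C<\infty .
\end{equation}

\begin{definition} (Size-dependent laws)\label{def:size}
Fix $k\geq3$ and positive constants $\phi_2,\ldots,\phi_k$ and $\psi_1,\ldots,\psi_{k-1}$. For $n\geq2$, let $\fU_{n,k}$ consist of the connected graphs in $\fU$ whose cliques have at most $k$ vertices. The law $\pi_n$ on $\fU_{n,k}$ is proportional to
$$
\wt(\cG)=\prod_{C\in\cC}\phi_{|C|}\Big/\prod_{S\in\cS}\psi_{|S|}.
$$
Its \emph{ratios} are $\rho_j=\phi_j/\psi_j$ for $2\leq j\leq k-1$.
\end{definition}

The law $\pi_n$ also has the form (\ref{eq:rho}), with $\rho_C=\rho_{|C|}$ for $2\leq|C|\leq k-1$ and $\rho_C=1$ otherwise. For $\mu_0$, give potential $\psi_j$ to sets of size $1\leq j<k$ and $\phi_k$ to larger sets, let the potential of $\emptyset$ tend to infinity, and multiply by the indicator that $c_A=0$ whenever $|A|>k$.

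\subsection{Main results}

\begin{theorem}\label{th:worst}
Fix $0<\eps<1$, and let $M_\eps(n)$ be the maximum of $m_\eps(\pi)$ over weakly structurally Markov laws $\pi$ with support $\fU$. Then
$$
n\log n-n\log\log n-O(n)\ \leq\ \log M_\eps(n)\ \leq\ n\log n+O(n).
$$
\end{theorem}

\begin{theorem}\label{th:size}
Fix $0<\eps<1$, and let $\pi_n$ be as in Definition \ref{def:size}.
\begin{itemize}
\item[(a)] If every ratio equals 1, then $m_\eps(\pi_n)=1$.
\item[(b)] If every ratio is at least 1 and some ratio exceeds 1, then $\log m_\eps(\pi_n)=\Theta(n)$.
\item[(c)] If some ratio is less than 1, then $\log m_\eps(\pi_n)=\Theta(n\log n)$.
\end{itemize}
\end{theorem}

\begin{remark}
Asymptotic statements are for $n\to\infty$, with constants that may depend on $\eps$ and, in Theorem \ref{th:size}, on $k$ and the potentials. The components are unrestricted within $\cE$. In particular they need not be exchangeable or supported on $\fU_{n,k}$.
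\end{remark}

The proofs use two standard devices. The first is a version of the corruption method of communication complexity (Yao, 1983), and the second is Maurey's sampling argument (Pisier, 1981).

\begin{lemma}\label{lem:test}
Suppose that $\pi(\fT)\geq1-\delta$, and that for each $\mu\in\cE$ there is a set $\fX_\mu$ with $\pi(\fX_\mu)\leq\beta$ and $\mu(\fT\setminus\fX_\mu)\leq\delta$. Then $m_\eps(\pi)\geq(1-\eps-2\delta)/\beta$. The same holds with any other class of components in place of $\cE$.
\end{lemma}
\begin{proof}
The set $\fT\setminus\bigcup_{i\leq N}\fX_{\mu_i}$ has probability at most $\delta$ under a mixture of $\mu_1,\ldots,\mu_N$, and at least $1-\delta-N\beta$ under $\pi$.
\end{proof}

\begin{lemma}\label{lem:sample}
If a random element $W$ of $\cK$ satisfies $E\,W=\pi$ and $W\leq\Lambda\pi$ pointwise, then $m_\eps(\pi)\leq\lceil\Lambda/\eps^2\rceil$.
\end{lemma}
\begin{proof}
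Let $\bar W$ be the average of $N=\lceil\Lambda/\eps^2\rceil$ independent copies. The variance of $\bar W(\cG)$ is at most $\Lambda\pi(\cG)^2/N$, so $E\|\bar W-\pi\|_1\leq\eps$. Take a realisation with $\|\bar W-\pi\|_1\leq\eps$. Normalising it moves it by at most $\eps$ in the same norm, and gives a mixture of at most $N$ laws from $\cE$.
\end{proof}

\subsection{The worst case}

The lower bound comes from a variant of the hub model of Green and Thomas. Designate $h$ vertices as hubs, where $1\leq h<n$. Join each non-hub to one hub, chosen uniformly and independently, and add no other edges. Call the resulting law $\pi^{\rm hub}$.

This law has the form (\ref{eq:csf}). Take $\phi_C=1$ if $C$ consists of one hub and at most one non-hub, and $\phi_C=0$ otherwise. Take $\psi_S=1$ if $S$ is empty or a single hub, and $\psi_S=\infty$ otherwise. The permitted graphs are then the forests whose edges join hubs to non-hubs and in which no non-hub forms a clique or a separator by itself, that is, every non-hub has degree 1.

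\begin{lemma}\label{lem:hub}
For every $\delta>0$ we have $m_\eps(\pi^{\rm hub})\geq(1-\eps-2\delta)\,h^{n-h}\,n^{-1/\delta^2}$.
\end{lemma}
\begin{proof}
The support $\fT$ consists of forests $\cG_x$ indexed by the maps $x$ from non-hubs to hubs. Let $\mu\in\cE$. Suppose that $x$ and $x'$ differ at $v$, and let $e$ be the edge from $v$ to $x(v)$. Both $\cG_x-e$ and $\cG_{x'}+e$ are forests. On forests, (\ref{eq:ce}) is proportional to a product of edge weights, so
$$
\mu(\cG_x)\mu(\cG_{x'})=\mu(\cG_x-e)\mu(\cG_{x'}+e),
$$
and this identity passes to limits.

The two graphs on the right determine $v$, as the isolated non-hub of the first, and leave two possibilities for $e$. So each such pair arises from at most two triples $(x,x',v)$. The second graph has no isolated non-hub. Writing $a$ for the $\mu$-probability that some non-hub is isolated, and $d$ for Hamming distance, we obtain
$$
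\sum_{x,x'}\mu(\cG_x)\mu(\cG_{x'})\,d(x,x')\leq2a(1-a)\leq\tfrac12 .
$$

If $\mu(\fT)\leq\delta$, take $\fX_\mu$ empty. Otherwise some $x'$ satisfies $\sum_x\mu(\cG_x)d(x,x')\leq1/(2\delta)$. Let $\fX_\mu$ consist of the $\cG_x$ with $d(x,x')\leq r=1/(2\delta^2)$. Markov's inequality gives $\mu(\fT\setminus\fX_\mu)\leq\delta$. Since $|\fX_\mu|\leq n^{2r}$ and $|\fT|=h^{n-h}$, Lemma \ref{lem:test} applies.
\end{proof}

The upper bound uses elimination forests; see Liu (1990). For a rooted forest $T$ on $V$, let $p(v)$ be the parent of $v$, let $A_v$ be its set of proper ancestors, and let $K_v$ consist of $v$ and its descendants. Given $\cG$, let $P_v$ be the set of neighbours of $v$ in $A_v$, and put $F_v=P_v\cup\{v\}$.

Say that $T$ \emph{fits} $\cG$ if every edge joins a vertex to one of its ancestors, and $p(v)\in P_v\subseteq F_{p(v)}$ for every non-root $v$. In that case induction shows that each $F_v$ is complete and that
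\begin{equation}\label{eq:inherit}
P_w\cap A_v\subseteq P_v\qquad(w\in K_v).
\end{equation}
Hence $K_v$ is connected in $\cG$, and its boundary, meaning its set of outside neighbours, is $P_v$. The sets $K_w$, for children $w$ of $v$, are the components of $K_v\setminus\{v\}$.

Call a non-root $w$ \emph{tight} if $P_{p(w)}\subseteq P_w$, or equivalently $P_w=F_{p(w)}$. Every non-empty complete set lies in $F_v$, where $v$ is its vertex furthest from the root. By (\ref{eq:inherit}), $F_v$ extends to a larger complete set exactly when $v$ has a tight child. So the cliques are the sets $F_v$ for which $v$ has no tight child.

Many forests may fit the same graph. We need to select one, in a way that can be verified by only $O(n)$ comparisons between the sets $P_v$.

Let $K$ be a connected set in $\cG\in\fU$ whose boundary $S$ is complete, and let $Q(K)$ be the set of vertices of $K$ adjacent to all of $S$. This set is not empty. For let $u\in K$ have the most neighbours in $S$, and suppose that it misses $s\in S$. A shortest path from $u$ to $s$ through $K$ is chordless. A neighbour of $u$ in $S$ is adjacent to both ends of the path, and so, by chordality, to all of it. The penultimate vertex then has more neighbours in $S$ than $u$, a contradiction.

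\begin{definition} (Canonical forest)
If $\min K\in Q(K)$, put $\chi(K)=\min K$. Otherwise let $L$ be the component of $K\setminus Q(K)$ containing $\min K$, and let $\chi(K)$ be the least vertex of $Q(K)$ with a neighbour in $L$. The \emph{canonical forest} of $\cG$ is obtained by giving each component $K$ of $\cG$ the root $\chi(K)$, and building its subtrees by the same rule from the components of $K\setminus\{\chi(K)\}$.
\end{definition}

Each of these smaller components has a boundary that contains $\chi(K)$ and lies in the complete set $S\cup\{\chi(K)\}$. So the recursion is well defined, and the forest fits $\cG$. A fitting forest is canonical exactly when $v=\chi(K_v)$ for all $v$.

\begin{lemma}\label{lem:canon}
A forest that fits $\cG$ is canonical if and only if the following holds for every $v\neq\min K_v$. The forest path from $v$ to $\min K_v$ contains a non-tight vertex after $v$, and the first such vertex $z(v)$ satisfies
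\begin{equation}\label{eq:canon}
P_v\not\subseteq P_{z(v)},\qquad v=\min(P_{z(v)}\cap K_v).
\end{equation}
\end{lemma}
\begin{proof}
We always have $v\in Q(K_v)$, so $v=\chi(K_v)$ is automatic when $v=\min K_v$. Otherwise let the path be $v=v_0,\ldots,v_r=\min K_v$. By (\ref{eq:inherit}), its vertices in $Q(K_v)$ form an initial segment $v_0,\ldots,v_i$. If $i=r$, then $\chi(K_v)=v_r\neq v$.

If $i<r$, the connected set $K_{v_{i+1}}$ contains $v_r$, and avoids $Q(K_v)$ by (\ref{eq:inherit}). Its neighbours in $K_v$ are among $v_0,\ldots,v_i$. It is therefore the component $L$ of the definition, and
\begin{equation}\label{eq:chi}
\chi(K_v)=\min(P_{v_{i+1}}\cap K_v).
\end{equation}

Suppose that the stated condition holds. The vertices strictly between $v$ and $z(v)$ are tight, so lie in $Q(K_v)$, while $z(v)$ does not. Thus $z(v)=v_{i+1}$, and (\ref{eq:chi}) gives $\chi(K_v)=v$.

Conversely, suppose that the forest is canonical, so that $i<r$. We show by induction on $a=0,\ldots,i$ that
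$$
P_{v_a}=P_v\cup\{v_0,\ldots,v_{a-1}\},\qquad v_a\in P_{v_{i+1}}.
$$
By the inductive hypothesis $v_0,\ldots,v_{a-1}$ are adjacent to $v_{i+1}$, and hence by (\ref{eq:inherit}) to each of $v_a,\ldots,v_i$. This gives the first assertion. It also shows that $v_a,\ldots,v_i$ lie in $Q(K_{v_a})$, while $v_{i+1}$ does not, since it misses a vertex of $P_v$. As $\min K_{v_a}=v_r$, applying (\ref{eq:chi}) at $v_a$ gives the second assertion. Therefore $v_1,\ldots,v_i$ are tight and $v_{i+1}$ is not. So $z(v)=v_{i+1}$, and (\ref{eq:canon}) follows from the definition of $i$ and (\ref{eq:chi}).
\end{proof}

\begin{lemma}\label{lem:upper}
Every law of the form (\ref{eq:rho}) satisfies $m_\eps(\pi)\leq\lceil32^n(n+1)^{n-1}/\eps^2\rceil$.
\end{lemma}
\begin{proof}
The \emph{record} of a graph is the pair $(T,X)$ formed by its canonical forest and its set of tight vertices. By Cayley's formula, the number $R$ of records that occur is at most $2^n(n+1)^{n-1}$. Fix one of them; it determines all the vertices $z(v)$.

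Let $I_T$ be the indicator that $T$ fits $\cG$. It belongs to $\cK$, since fitting is the vanishing of the following non-negative functions: $c_{\{u,v\}}$ when neither vertex is an ancestor of the other; $1-c_{\{v,p(v)\}}$; and $c_{\{u,v\}}-c_{\{u,v,p(v)\}}$ for $u\in A_{p(v)}$.

Next, $I_Tf(P_v)\in\cK$ for every non-negative function $f$ on subsets of $A_v$. For positive $f$, write $\log f(P)=\sum_{B\subseteq P}\theta_B$. When $T$ fits, a subset $B$ of $A_v$ lies in $P_v$ exactly when $c_{B\cup\{v\}}=1$, which gives the form (\ref{eq:ce}). General $f$ follow by taking limits.

By Lemma \ref{lem:canon}, a graph fitted by $T$ has record $(T,X)$ exactly when it meets a fixed list of conditions of three kinds. We represent each by a factor.
\begin{itemize}
\item[(i)] The second condition in (\ref{eq:canon}) involves only $P_{z(v)}$. We use its indicator.
\item[(ii)] Each $w\in X$ gives an inclusion $P_v\subseteq P_w$, with $v=p(w)$. By (\ref{eq:inherit}), its indicator is the limit of $\exp(-\lambda|P_v|)\exp(\lambda|P_w\cap A_v|)$ as $\lambda\to\infty$.
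\item[(iii)] The non-roots outside $X$, and the first condition in (\ref{eq:canon}), give at most $2n$ requirements $P_v\not\subseteq P_w$ with $w\in K_v$. By (\ref{eq:inherit}), each says that $|P_v|\neq|P_w\cap A_v|$. As in the randomised test for equality (Kushilevitz and Nisan, 1997), draw fresh independent fair bits $\xi_0,\ldots,\xi_n$, and use the factor
$$
4\,\xi_{|P_v|}\,(1-\xi_{|P_w\cap A_v|}).
$$
This is zero if the requirement fails, and otherwise has mean 1 and is at most 4.
\end{itemize}
Let $W_{T,X}$ be the product of these factors with $I_T$, with $\mu_0$, and with $\rho_{F_v}$ for every $v$ having no child in $X$. The preceding observations show that $W_{T,X}\in\cK$. It vanishes on graphs with other records. On graphs with this record it has mean $\pi$ and is at most $16^n\pi$.

Now choose the record uniformly, and apply Lemma \ref{lem:sample} to $W=R\,W_{T,X}$ with $\Lambda=16^nR$.
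\end{proof}

\begin{proof}[Proof of Theorem \ref{th:worst}]
The upper bound is Lemma \ref{lem:upper}. For the lower bound, take $h=\lceil n/\log n\rceil$ and $\delta=(1-\eps)/4$. Replacing the potentials $0$ and $\infty$ of $\pi^{\rm hub}$ by sufficiently small and large positive numbers gives a clique--separator law $\pi$ with full support, within distance $\delta$ of $\pi^{\rm hub}$. By Lemma \ref{lem:hub},
$$
m_\eps(\pi)\geq m_{\eps+\delta}(\pi^{\rm hub})\geq\delta\,h^{n-h}n^{-1/\delta^2},
$$
and $(n-h)\log h=n\log n-n\log\log n-O(n)$.
\end{proof}

\subsection{Rewarding and penalising cliques}

When cliques are rewarded, no forest need be specified. It is enough to forbid the supersets of randomly selected sets.

\begin{lemma}\label{lem:reward}
Let $\pi$ have the form (\ref{eq:rho}) with all $\rho_C\geq1$, and be supported on graphs whose cliques have at most $k$ vertices. Then $m_\eps(\pi)\leq\lceil2^{n2^{k-1}}/\eps^2\rceil$.
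\end{lemma}
\begin{proof}
Independently for each non-empty $A\subseteq V$, let $W_A$ be chosen with equal probabilities from the two elements
$$
2^{c_A},\qquad \{2(\rho_A-1)\}^{c_A}\prod_{v\notin A}(1-c_{A\cup\{v\}})
$$
of $\cK$. If $A$ is not complete, then $W_A=1$. If $A$ is complete but not maximal, its mean is $(2+0)/2=1$. If $A$ is a clique, its mean is $\rho_A$. In every case $W_A\leq2^{c_A}E\,W_A$.

Thus $W=\mu_0\prod_AW_A$ has mean $\pi$. A graph in the support has at most $n2^{k-1}$ non-empty complete sets, since each consists of some $v$ and a subset of $P_v$. Lemma \ref{lem:sample} applies with $\Lambda=2^{n2^{k-1}}$.
\end{proof}

For the lower bounds we need to know that small configurations occur often under $\pi_n$. Call $D\subseteq V$ \emph{pendant} in a connected graph $\cG$ if exactly one edge leaves $D$, and it does so from $\min D$. If also the increasing bijection from $\{1,\ldots,d\}$ to $D$ is an isomorphism from a graph $\cJ$ to $\cG_D$, call $D$ a \emph{pendant copy} of $\cJ$. Two sets cut off by bridges are disjoint, are nested, or cover $V$. So for $n>2d$, distinct pendant sets of size $d$ are disjoint.

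The next lemma adapts the appearance theorem of McDiarmid et al.\ (2005), and its proof, to our weights.

\begin{lemma}\label{lem:appear}
For each $\cJ\in\fU_{d,k}$, $d\geq2$, there is $\alpha>0$ such that, with $\pi_n$-probability tending to 1, $\cG$ has at least $\alpha n$ pendant copies of $\cJ$.
\end{lemma}
\begin{proof}
Let $n!\,a_n$ be the total weight of $\fU_{n,k}$. Choosing a fitting forest and then each $P_v\subseteq F_{p(v)}$ shows that $|\fU_{n,k}|\leq(n+1)^{n-1}2^{kn}$. A graph has at most $n$ cliques, so $a_n\leq e^{O(n)}$.

Joining graphs on $n,m\geq2$ vertices by a bridge multiplies the product of their weights by $\eta=\phi_2/\psi_1^2$. There are $nm$ choices of bridge, and, over all divisions of the labels, each resulting graph arises at most $2(n+m)\leq2nm$ times. Hence $a_{n+m}\geq\eta a_na_m/2$. Fekete's lemma on superadditive sequences gives $a_n=\gamma^ne^{o(n)}$ for some $0<\gamma<\infty$.

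Let $0<\alpha<1$, put $q=\lceil\alpha n\rceil$, and let $p_n$ be the probability of fewer than $\alpha n$ pendant copies. Build a graph on $n+dq$ vertices as follows. On $n$ of the labels place a graph with fewer than $\alpha n$ copies, and select $q$ of its vertices. Divide the other labels into $q$ sets of size $d$, one for each selected vertex, and attach them there as pendant copies of $\cJ$.

Any other pendant copy in the result is disjoint from the new ones, and so was already pendant. There are thus at most $2q$ copies in all. The construction can be recovered from the set of new copies, so each result arises at most $4^q$ times. Therefore
$$
a_{n+dq}\geq p_na_n\binom nq\Big\{\frac{\eta\wt(\cJ)}{4\,d!}\Big\}^q,
\qquad\text{whence}\qquad
p_n\leq\Big\{\frac qn\cdot\frac{4\,d!\,\gamma^d}{\eta\wt(\cJ)}\Big\}^qe^{o(n)}.
$$
This tends to zero if $\alpha$ is small enough.
\end{proof}

We apply this to four graphs $\cJ_{st}$ on $\{1,\ldots,j+2\}$, where $2\leq j\leq k-1$ and $s,t\in\{0,1\}$. The \emph{base} $\{1,\ldots,j\}$ is complete. The neighbourhood of vertex $j+1$ is the base if $s=1$, and $\{1\}$ if $s=0$. That of vertex $j+2$ is determined by $t$ in the same way. With $u=\phi_2/\psi_1$,
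\begin{equation}\label{eq:table}
\wt(\cJ_{00})=\phi_ju^2,\qquad \wt(\cJ_{10})=\wt(\cJ_{01})=\phi_{j+1}u,\qquad \wt(\cJ_{11})=\phi_{j+1}^2/\psi_j ,
\end{equation}
a two-way table with odds ratio $\rho_j$.

Recall that a law, with any support, is \emph{structurally Markov} if $\cG_A$ and $\cG_B$ are independent given that $(A,B)$ is a decomposition, whenever this event has positive probability. Here $A\cup B=V$, and the event is that $A\cap B$ is complete and no edge joins $A\setminus B$ to $B\setminus A$. Clique exponential laws have this property, and it passes to limits, so it holds throughout $\cE$.

\begin{lemma}\label{lem:exp}
If some ratio $\rho_j$ differs from 1, there is $c>0$ such that, for large $n$, every mixture of structurally Markov laws within distance $\eps$ of $\pi_n$ has at least $e^{cn}$ components.
\end{lemma}
\begin{proof}
Call two graphs in $\fU_{n,k}$ equivalent if they differ only in the types $(s,t)$ of their pendant copies of the $\cJ_{st}$. By disjointness, changing a type does not change which sets carry such copies. A class with $q$ copies is thus identified with $\{0,1\}^{2q}$. Given the class, $\pi_n$ is a product of $q$ copies of the law $\nu$ proportional to (\ref{eq:table}).

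Let $\mu$ be structurally Markov, and consider a class of positive $\mu$-probability. Let $v$ be one of the last two vertices of a copy with base $R$. The pair $A=V\setminus\{v\}$, $B=R\cup\{v\}$ is a decomposition throughout the class, and the class is a product set in $(\cG_A,\cG_B)$. So, given the class, each of the $2q$ bits is independent of all the others together, and they are mutually independent.

Since $\nu$ is not a product law, the maximum $\kappa$ of $\sum_{s,t}\{\nu(s,t)\nu'(s,t)\}^{1/2}$ over product laws $\nu'$ is less than 1. Let $\fT$ be the union of the classes with $q\geq\alpha n$, where $\alpha$ is given by Lemma \ref{lem:appear}, so that $\pi_n(\fT)\to1$. Summing within classes, and using the Cauchy--Schwarz inequality across them, gives
$$
\sum_{\cG\in\fT}\{\pi_n(\cG)\mu(\cG)\}^{1/2}\leq\kappa^{\alpha n}.
$$
With $\fX_\mu=\{\cG\in\fT:\mu(\cG)\geq\pi_n(\cG)\}$, both $\pi_n(\fX_\mu)$ and $\mu(\fT\setminus\fX_\mu)$ are at most $\kappa^{\alpha n}$. Apply Lemma \ref{lem:test}.
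\end{proof}

The stronger bound for a penalty rests on an occupancy problem. The probabilities $u_i$ of a mixed Poisson law satisfy $u_1^2\leq2u_0u_2$, one form of the overdispersion of such mixtures (compare Feller, 1943). Penalising empty boxes reverses this inequality. Independent balls can reproduce the reversal only if a positive fraction of them have their destinations largely prescribed.

\begin{lemma}\label{lem:boxes}
Fix $\alpha>0$ and $0<\rho<\sigma<1$, and let $\alpha n\leq\ell,b\leq n$. For an allocation of $\ell$ labelled balls to $b$ boxes, let $N_i$ count the boxes with exactly $i$ balls. Let $\nu$ be the law on allocations proportional to $\rho^{N_0}$, and put
$$
\fT=\{N_1\geq\alpha n,\ 2N_0N_2\leq\sigma N_1^2\}.
$$
There is $c>0$ such that the following hold as $n\to\infty$, uniformly in $\ell$, $b$ and $\mu$.
\begin{itemize}
\item[(i)] $\nu(\{N_1\geq\alpha n\}\setminus\fT)=o(1)$.
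\item[(ii)] For every law $\mu$ under which the balls are independent, there is a set $\fX$ with $\nu(\fX)\leq n^{-cn}$ and $\mu(\fT\setminus\fX)=o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The probability of a profile $(N_0,N_1,\ldots)$ is proportional to $\rho^{N_0}/\prod_i\{N_i!\,(i!)^{N_i}\}$. Replacing $(N_0,N_1,N_2)$ by $(N_0-1,N_1+2,N_2-1)$ multiplies it by
$$
\frac{2N_0N_2}{\rho(N_1+1)(N_1+2)}.
$$
On the event in question, $N_0,N_2\geq\sigma\alpha^2n/2$. We may therefore make this replacement $\lfloor\sqrt n\rfloor$ times, gaining a factor of at least $\sigma/\rho-o(1)$ each time. The resulting map on profiles is injective, so the event has probability at most $\{\sigma/\rho-o(1)\}^{-\lfloor\sqrt n\rfloor}$.

(ii) Put $\tau=(1-\sigma)\alpha^2/20$. Call a box \emph{heavy} for a ball if the ball falls there with $\mu$-probability exceeding $n^{-1/2}$, and \emph{light} otherwise. Let $\fX$ be the event that at least $\tau n$ balls are in boxes heavy for them. Each ball has at most $n^{1/2}$ heavy boxes, and $\nu$ is at most $\rho^{-n}$ times the uniform law. So for large $n$,
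$$
\nu(\fX)\leq\rho^{-n}2^n(n^{1/2}/b)^{\tau n}\leq n^{-\tau n/3}.
$$

Call a ball \emph{exceptional} if it is in a heavy box, or if its light boxes have total probability below $n^{-1/4}$. The expected number of exceptional balls in light boxes is at most $n^{3/4}$. So, outside $\fX$ and an event of $\mu$-probability $o(1)$, at most $2\tau n$ balls are exceptional.

Condition on the set of exceptional balls, supposing it to have at most that size. The other balls remain independent, and ball $v$ falls in box $r$ with some probability $p_{vr}\leq n^{-1/4}$. Let $N_i'$ be the occupancy counts for these balls alone, and put
$$
\lambda_r=\sum_vp_{vr},\qquad u_i=\sum_re^{-\lambda_r}\lambda_r^i/i! .
$$
A sum of independent Bernoulli variables with means $p_v$ is within distance $\sum_vp_v^2$ of the Poisson law with the same mean (Le Cam, 1960). Hence $|E\,N_i'-u_i|\leq\sum_{v,r}p_{vr}^2\leq n^{3/4}$. Moving one ball changes $N_i'$ by at most 2, so its variance is at most $2n$ by the Efron--Stein inequality (Steele, 1986). Also $|N_i-N_i'|\leq2\tau n$. With conditional probability $1-o(1)$, then, $|N_i-u_i|\leq3\tau n$ for $i=0,1,2$.

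All of these $N_i$ and $u_i$ lie in $[0,n]$, and $u_1^2\leq2u_0u_2$ by the Cauchy--Schwarz inequality. It follows that $N_1^2-2N_0N_2\leq18\tau n^2$. This excludes $\fT$, on which the left side is at least $(1-\sigma)\alpha^2n^2=20\tau n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
In case (a), (\ref{eq:rho}) gives $\pi_n=\mu_0\in\cE$. Case (b) follows from Lemmas \ref{lem:reward} and \ref{lem:exp}, and the upper bound in (c) from Lemma \ref{lem:upper}. It remains to prove the lower bound when $\rho=\rho_j<1$.

Given $Y\subseteq V$, call a pendant copy of $\cJ_{10}$ \emph{good} if its base avoids $Y$ and its vertex $j+1$ lies in $Y$. If $Y$ is uniformly random, distinct copies are good independently, each with probability $2^{-j-1}$. By Lemma \ref{lem:appear} and averaging, we can fix $\alpha>0$, and a set $Y$ for each $n$, so that there are at least $\alpha n$ good copies with $\pi_n$-probability tending to 1.

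For $\cG\in\fU_{n,k}$, define a \emph{box} to be a complete $j$-set $R\subseteq V\setminus Y$ all of whose common neighbours, if there are any, lie in $Y$ and have neighbourhood exactly $R$. These common neighbours are the \emph{balls} in $R$. Since $j\geq2$, the base of a good copy is a box with exactly one ball.

Reallocating the balls among the boxes only removes and adds vertices with complete neighbourhoods of size $j$, so gives another graph in $\fU_{n,k}$. Every box remains a box. A complete $j$-set in $V\setminus Y$ that was not a box has a common neighbour $w$ that is outside $Y$ or has a larger neighbourhood. This $w$ is not a ball, and if it is in $Y$ its neighbourhood does not change. So no new boxes appear. Thus $\fU_{n,k}$ is partitioned into classes, each consisting of all allocations of a fixed set of balls to a fixed set of boxes.

An empty box is a clique, and contributes $\phi_j$ to the weight. The first ball enlarges this clique, and each further ball adds a clique and a separator. A box with $i\geq1$ balls therefore contributes $\psi_j(\phi_{j+1}/\psi_j)^i$, and the other factors of the weight are constant on the class. So, given the class, $\pi_n$ is proportional to $\rho^{N_0}$.

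On the other hand, no complete set contains two balls. Given the class, the balls are therefore independent under (\ref{eq:ce}), and hence under any $\mu\in\cE$ that gives the class positive probability.

Fix $\sigma\in(\rho,1)$, and apply Lemma \ref{lem:boxes} in each class with at least $\alpha n$ balls and $\alpha n$ boxes. Let $\fT$ and $\fX_\mu$ be the unions of the sets it provides, taking $\fX$ empty in classes of $\mu$-probability zero. Since $N_1\geq\alpha n$ with probability tending to 1, part (i) gives $\pi_n(\fT)\to1$. Part (ii) gives $\pi_n(\fX_\mu)\leq n^{-cn}$ and $\mu(\fT\setminus\fX_\mu)=o(1)$, uniformly in $\mu$. By Lemma \ref{lem:test}, $m_\eps(\pi_n)\geq\{1-\eps-o(1)\}n^{cn}$.
\end{proof}

\section{Some consequences for prior modelling}

\subsection{Continuous hyperparameters}

A continuous hyperprior has infinitely many components, but the lower bounds still constrain it. Suppose that $\cG$ has law $\pi$, and that its law $\mu_Z$ given a hyperparameter $Z$ lies in $\cE$. Under the hypotheses of Lemma \ref{lem:test}, with $\beta\leq1$, the event $\cG\in\fX_{\mu_Z}$ has probability at least $1-2\delta$. It would have probability at most $\beta$ if $\cG$ and $Z$ were independent. The data-processing inequality then bounds the mutual information:
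$$
I(Z;\cG)\geq(1-2\delta)\log(1/\beta)-\log2 .
$$
In case (c) of Theorem \ref{th:size}, the hyperparameter must therefore carry information of order $\log n$ per vertex. For $\pi^{\rm hub}$ with $h=\lceil n/\log n\rceil$, it must carry a fraction $1-o(1)$ of the entropy of the graph itself.

\subsection{Posterior updating}

Conjugate updating by a positive decomposable likelihood multiplies $\phi_A$ and $\psi_A$ by the same factor (Green and Thomas, 2018, \S3.1). The ratios $\rho_A$ are unchanged, so Lemmas \ref{lem:upper} and \ref{lem:reward} apply to the posterior whenever they apply to the prior. All our bounds concern representation and not the cost of sampling; $\pi^{\rm hub}$, for instance, is trivial to simulate.

\subsection{Particular priors}

The product graphical model prior of Bornn and Caron (2011) has $\phi_j=a(j-1)!$ and $\psi_j=(j-1)!/b$, so every ratio is $ab$. When it is restricted to $\fU_{n,k}$, its mixture number is $n^{\Theta(n)}$, $1$ or $e^{\Theta(n)}$ according as $ab<1$, $ab=1$ or $ab>1$.

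The potentials in the hub example of Green and Thomas have $\rho_j=e^{-3.5j}$, and on $\fU_{n,k}$ they fall under case (c). By contrast, the hard constraint in that example, that every separator contains a hub, costs nothing, because its indicator lies in $\cK$. To see this, root a junction tree at a clique containing a hub. Every hub-free clique is joined to its parent by a hub-free separator, so the number $u$ of hub-free separators minus the number of hub-free cliques is non-negative. When $u=0$ this pairing is a bijection. The total size $u'$ of the hub-free cliques minus that of the hub-free separators is then non-negative, and vanishes only if there are none. Both statistics are linear in the $c_A$, and the constraint is $u=u'=0$.

\section{Components with arbitrary support}

One could enlarge the class of components from $\cE$ to all structurally Markov laws, whatever their support. Write $s_\eps(\pi)\leq m_\eps(\pi)$ for the corresponding mixture number. Lemma \ref{lem:exp} was proved for this class, so $s_\eps(\pi_n)$ is at least exponential unless every ratio is 1, and $\log s_\eps(\pi_n)=\Theta(n)$ in case (b). The argument for the superexponential bound does not extend in the same way.

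\begin{example}
Condition $\pi^{\rm hub}$ on the degrees of the hubs, and let $(A,B)$ be a decomposition. Then $R=A\cap B$ is empty, a vertex or an edge. At most one vertex of $R$ can have neighbours outside $R$, namely its hub if it has one. The number of those neighbours in $B\setminus A$ is the absolute difference between the total degree of the hubs in $B\setminus A$ and the number of non-hubs there, so does not depend on the graph. Exchanging $\cG_B$ between two such graphs therefore preserves all degrees. The conditioned law is uniform, so it is structurally Markov. Hence $s_\eps(\pi^{\rm hub})\leq\binom{n-1}{h-1}$, which is $e^{o(n)}$ for $h=\lceil n/\log n\rceil$, although $m_\eps(\pi^{\rm hub})\geq n^{(1-o(1))n}$.
\end{example}

For the worst case of $s_\eps$ over clique--separator laws with full support, our results give only the range from $e^{cn}$ to $n^{(1+o(1))n}$. We have not determined its order of growth, nor the second-order term in Theorem \ref{th:worst}.

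\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. \emph{Annals of Probability}, 47, 4002--4023.
\item Bornn, L. and Caron, F. (2011). Bayesian clustering in decomposable graphs. \emph{Bayesian Analysis}, 6, 829--846.
\item Byrne, S. and Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. \emph{Annals of Statistics}, 43, 1647--1681.
\item Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28, 1548--1596.
\item Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics}, 14, 389--400.
\item Green, P. J. and Thomas, A. (2018). A structural Markov property for decomposable graph laws that allows control of clique intersections. \emph{Biometrika}, 105, 19--29. arXiv:1705.00554.
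\item Kushilevitz, E. and Nisan, N. (1997). \emph{Communication Complexity}. Cambridge University Press.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Clarendon Press, Oxford.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics}, 10, 1181--1197.
\item Liu, J. W. H. (1990). The role of elimination trees in sparse factorization. \emph{SIAM Journal on Matrix Analysis and Applications}, 11, 134--172.
\item McDiarmid, C., Steger, A. and Welsh, D. J. A. (2005). Random planar graphs. \emph{Journal of Combinatorial Theory, Series B}, 93, 187--205.
\item Mont\'ufar, G. F. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. \emph{Kybernetika}, 49, 23--39. arXiv:1008.0204.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5. \'Ecole Polytechnique.
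\item Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14, 753--758.
\item Yao, A. C. (1983). Lower bounds by probabilistic arguments. \emph{Proceedings of the 24th Symposium on Foundations of Computer Science}, 420--428.
\end{list}

\end{document}
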